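\documentclass[11pt]{article}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\X}{\mathbb X}
\newcommand{\Y}{\mathbb Y}
\newcommand{\Lin}{\mathcal L}
\newcommand{\SFP}{{\rm SFP}}
\newcommand{\DRC}{{\rm DRC}}
\newcommand{\CR}{{\rm CR}}
\newcommand{\Id}{{\rm Id}}
\newcommand{\dist}[2]{{\rm dist}\left(#1;#2\right)}
\newcommand{\ball}[2]{{\rm B}\left(#1;#2\right)}
\newcommand{\cball}[2]{{\rm B}\left[#1;#2\right]}
\newcommand{\Ncone}[2]{{\rm N}\left(#1;#2\right)}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{On a sharp logarithmic loss of Lipschitz continuity for the
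CQ solutions of ``split'' feasibility problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The solution map of a parameterized ``split'' feasibility problem is known
to have the Aubin property when the data are Lipschitzian and a dual
regularity condition holds. This paper determines how much of that
stability is left for the particular solution returned by the CQ algorithm
with constant stepsize. The spaces are Hilbert spaces, one set is fixed, the
other is translated and the operator $A$ varies, with Lipschitz dependence
on the parameter. Under the dual regularity condition, the computed solution
has local modulus of continuity $O(t\sqrt{\log(1/t)})$. For stepsizes not
exceeding $\|A\|^{-2}$, the best constant in this estimate is found. It is
attained by alternating projections between a plane and a convex body in
$\R^3$ whose interior meets the plane. In this example the computed solution
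is not even calm. For linear inequalities satisfying the Slater condition,
with freely perturbed right-hand side and stepsize below $\|A\|^{-2}$, a
constant rank condition removes the logarithm. When the active rows have
nonnegative inner products, that condition is also necessary. In contrast,
uniform H\"older error bounds of order less than one pass to the computed
solution with no loss of order.
\end{abstract}


\section{Introduction}

Let $\X$ and $\Y$ be real Hilbert spaces. A ``split'' feasibility problem,
in the sense of Censor and Elfving \cite{CenElf94}, asks for a point of a
closed convex subset of $\X$ that a given bounded linear operator sends into
a closed convex subset of $\Y$. If the data depend on a parameter $p$,
ranging over a metric space $(P,d)$, one is led to the problems
$$
  \hbox{find } x\in C(p):\ A_px\in Q(p)   \leqno (\SFP_p)
$$
and to their solution map $\Sigma(p)=C(p)\cap A_p^{-1}(Q(p))$.

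The Aubin property of $\Sigma$ was investigated by Huong, Xu and Yen
\cite{HuXuYe24} in finite dimensions, with fixed sets and a perturbed
matrix. Uderzo \cite{Uder26} allowed all the data to vary and isolated a
dual regularity condition $(\DRC)$, under which $\Sigma$ inherits from them
Lipschitz lower semicontinuity, calmness and the Aubin property, with
estimates of the exact bounds. First-order approximations of $\Sigma$
followed in \cite{Uder26b}.

These results guarantee that a perturbed problem has \emph{some} solution
close to a given one. A numerical method, however, makes its own choice
within $\Sigma(p)$. The standard method is Byrne's CQ algorithm
\cite{Byrn02},
\begin{equation}\label{eq:CQ}
  x_0=x,\qquad
  x_{k+1}=\Pi_{C(p)}\Bigl(x_k-\gamma A_p^*\bigl(A_px_k-\Pi_{Q(p)}(A_px_k)\bigr)\Bigr),
\end{equation}
where $\Pi$ denotes the metric projection and $\gamma>0$ is a constant
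stepsize. Its limit will be denoted by $S(p,x)$ and called the \emph{CQ
solution}. The question addressed here is how far the conclusions of
\cite{Uder26} can be carried over from $\Sigma$ to its selection
$S(\cdot,x)$. It arises in at least two contexts:

\begin{itemize}
\item \emph{inexact data}. If two runs of (\ref{eq:CQ}) start from the same
point with slightly different data, the distance between their outputs is
governed by $S$ rather than by $\Sigma$.

\item \emph{bi-level problems}. If a lower level problem $(\SFP_p)$ is
handed over to (\ref{eq:CQ}), the upper level sees the map $S$. Results on
differentiation through nonsmooth iterations, such as \cite{BoPaVa22}, rest
on a contraction hypothesis, which is unavailable when $\Sigma(p)$ is not a
singleton.
\end{itemize}

If the shape of the sets may change, the answer is negative for a familiar
reason. With $Q(p)=\Y$ one has $S(p,x)=\Pi_{C(p)}(x)$, and a projection
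depends on the set, in general, only in a H\"older way of order $1/2$ (see
\cite{Dani74}). Attention is therefore confined to families in which $C$ is
fixed, $Q$ is translated and the operator varies, with Lipschitz dependence
on $p$. They include the model of \cite{HuXuYe24}. For them every iterate is
Lipschitz in $p$, and $(\DRC)$ yields linear convergence. It will be shown
that, nevertheless, the limit can fail to be Lipschitz, by a factor
$\sqrt{\log(1/t)}$ at distance $t$ and by no more.

\subsection{Outline, methodology and contributions}

Section \ref{Sect:2} fixes the standing assumptions and collects the
auxiliary estimates. Section \ref{Sect:3} contains three results, all local
around a point $(\bar p,\bar x)$ of the graph of $\Sigma$.

\begin{itemize}
\item Under $(\DRC)$, and for $\gamma\|A_{\bar p}\|^2<2$, the CQ solution
has modulus of continuity $O(t\sqrt{\log(1/t)})$. Under a uniform error
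bound of order $\alpha<1$ it has modulus $O(t^\alpha)$
(Theorem \ref{thm:order}).

\item If $\gamma\|A_p\|^2\le1$, the asymptotic constant in front of
$t\sqrt{\log(1/t)}$ is at most
$$
  \ell\,\sqrt{\frac{\gamma}{2|\log(1-\gamma\bar\tau^2)|}}
  \ \le\ \frac{\ell}{\sqrt2\,\bar\tau}.
$$
Here $\ell$ measures the variation of the data and $\bar\tau$ is the
constant of $(\DRC)$, in the nontrivial case $\gamma\bar\tau^2<1$
(Theorem \ref{thm:upper}).

\item For all such values of $\gamma$ and $\bar\tau$, the constant on the
left is attained by translating a convex body in $\R^3$ across a plane. For
suitable starting points, the CQ solution of this family is not calm
(Theorem \ref{thm:lower}, the main result).
\end{itemize}

Section \ref{Sect:4} deals with linear inequalities under the Slater
condition, with free right-hand side and $\gamma\|A_{\bar p}\|^2<1$. If the
active rows have nonnegative inner products, an alternative holds: either a
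constant rank condition is satisfied and $S$ is Lipschitz, or the full
logarithmic loss occurs. The second case is met already with two
inequalities in the plane.

Several ingredients have precedents. Linear convergence under error bounds
is classical (see \cite{BauBor93}, and \cite{WaHuLiYa17} for the CQ
algorithm). A proof is included only because the precise rate is needed.
That a data error of size $t$ moves the $k$-th iterate by $O(t\sqrt k)$ is
well known for the linear Landweber iteration \cite[Section 6.1]{EnHaNe96},
and the upper estimates balance this growth against the convergence rate, as
is customary in regularization theory. There the growth comes from
ill-posedness. The main point here is that it can persist, at the maximal
rate, for a well-posed problem with a fixed operator. Lemma
\ref{lem:bounded} adapts the boundedness theorem for successive projections
of Aharoni, Duchet and Wajnryb \cite{AhDuWa84} and of Meshulam
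\cite{Mesh96}. The constant rank condition is due to Janin \cite{Jani84}.
Its role here parallels the one it has for minimizers of parametric
programs, which need not be Lipschitz under the Mangasarian--Fromovitz and
strong second-order conditions \cite{Robi82}, but are so if constant rank is
added \cite{RalDem95}. Finally, De Bernardi and Miglierina
\cite{DeBMig19,DeBMig20} study alternating projections onto sets that change
at each step. Their concern is convergence, not the modulus of continuity of
the limit.

\subsection{Notations}

The symbols $\ball{\Omega}{r}$ and $\cball{\Omega}{r}$ stand for the open
and the closed $r$-enlargement of a set or of a point, and
$\dist{x}{\Omega}$ for the distance from $x$ to $\Omega$. If $\Omega$ is
closed and convex, $\Ncone{x}{\Omega}$ is its normal cone at $x$ and
$\Pi_\Omega$ is the projection onto it. The space $\Lin(\X,\Y)$ carries the
operator norm, and $A^*$ is the adjoint of $A$. A single-valued map $f$ is
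calm at $\bar p$ if $\|f(p)-f(\bar p)\|=O(d(p,\bar p))$, and
${\rm lip}(f;\bar p)$ is the infimum of its Lipschitz constants on
neighbourhoods of $\bar p$. The relation $a\asymp b$ means that $a/b$ stays
between two positive constants. Throughout,
$$
  \omega(t)=t\sqrt{\log(1/t)}\quad (0<t<1),\qquad \omega(0)=0.
$$


\section{Preliminaries}\label{Sect:2}

A pair $(\bar p,\bar x)$ with $\bar x\in\Sigma(\bar p)$ is fixed, and the
following assumptions are in force in all that follows:
\begin{itemize}
\item[$(a_0)$] $\X$ and $\Y$ are real Hilbert spaces;
\item[$(a_1)$] $C(p)=C$ and $Q(p)=Q+q(p)$, where $C\subseteq\X$ and
$Q\subseteq\Y$ are nonempty, closed and convex;
\item[$(a_2)$] the maps $p\mapsto A_p\in\Lin(\X,\Y)$ and
$p\mapsto q(p)\in\Y$ are Lipschitz near $\bar p$;
\item[$(a_3)$] the stepsize $\gamma>0$ does not depend on $p$, and
$\gamma\|A_{\bar p}\|^2<2$.
\end{itemize}
The variation of the data is measured by
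$$
  \ell={\rm lip}\bigl(p\mapsto A_p\bar x-q(p);\,\bar p\bigr).
$$

\subsection{The dual regularity condition}

Following \cite{Uder26}, set $\nu(p,x)=\dist{A_px}{Q(p)}+\dist{x}{C}$. For
$\delta>0$, let $\tau(\delta)$ be the infimum of $\|A_p^*y^*+x^*\|$ over all
$(p,x)\in\ball{\bar p}{\delta}\times\ball{\bar x}{\delta}$ with
$\nu(p,x)>0$ and all
$$
  y^*\in\Ncone{A_px}{\cball{Q(p)}{\dist{A_px}{Q(p)}}},\qquad
  x^*\in\Ncone{x}{\cball{C}{\dist{x}{C}}}
$$
of norm at most one, where $\|y^*\|=1$ is required if $A_px\notin Q(p)$ and
$\|x^*\|=1$ is required otherwise. The dual regularity condition reads
$$
  \bar\tau=\sup_{\delta>0}\tau(\delta)=\lim_{\delta\downarrow0}\tau(\delta)>0.
  \leqno(\DRC)
$$
When $C=\X$, the number $\tau(\delta)$ is simply the infimum of
$\|A_p^*r\|/\|r\|$ over the nonzero residuals $r=A_px-\Pi_{Q(p)}(A_px)$ at
the above pairs $(p,x)$. Under the standing assumptions,
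\cite[Theorem 3.1]{Uder26} takes the following form.

\begin{theorem}[\cite{Uder26}]\label{thm:erbo}
If $0<\tau<\bar\tau$, then there exist $\zeta,\eta>0$ such that
$$
  \dist{x}{\Sigma(p)}\le\tau^{-1}\nu(p,x),\quad
  \forall(p,x)\in\cball{\bar p}{\zeta}\times\cball{\bar x}{\eta}.
$$
\end{theorem}

\begin{remark}\label{rem:Aubin}
If $x\in\Sigma(p')$, then $\nu(p,x)\le\|(A_px-q(p))-(A_{p'}x-q(p'))\|$.
Hence, as in \cite[Theorem 3.4]{Uder26}, $(\DRC)$ implies that $\Sigma$ has
the Aubin property around $(\bar p,\bar x)$, with exact bound at most
$\ell/\bar\tau$.
\end{remark}

\subsection{Tools for the CQ iteration}

Put $R=\Id-\Pi_Q$ and
$$
  T_{A,q}x=\Pi_C\bigl(x-\gamma A^*R(Ax-q)\bigr),
$$
so that (\ref{eq:CQ}) reads $x_k=T_{A_p,q(p)}^kx$. By $(a_2)$ and $(a_3)$
there is $\varepsilon>0$ with $\gamma\|A_p\|^2\le2-\varepsilon$ for $p$ near
$\bar p$. Let $A$ be such an operator and let $h=R(Ax-q)-R(Ax'-q')$. Since
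$R$ is firmly nonexpansive, $\ip{h}{A(x-x')}\ge\|h\|^2+\ip{h}{q-q'}$.
Consequently,
\begin{align}
  \|T_{A,q}x-T_{A,q'}x'\|^2
  &\le\|x-x'\|^2-\gamma\varepsilon\|h\|^2+2\gamma\|h\|\,\|q-q'\|
  \label{in:firm}\\
  &\le\|x-x'\|^2+\gamma\varepsilon^{-1}\|q-q'\|^2. \label{in:growth}
\end{align}
In particular $T_{A,q}$ is nonexpansive, and so is $S(p,\cdot)$ wherever it
is defined.

\begin{lemma}\label{lem:conv}
Suppose that, for some $\alpha\in(0,1]$ and $\kappa,\zeta,\eta>0$,
\begin{equation}\label{in:Herbo}
  \dist{x}{\Sigma(p)}\le\kappa\,\nu(p,x)^\alpha,\quad
  \forall p\in\cball{\bar p}{\zeta},\ \forall x\in C\cap\cball{\bar x}{\eta}.
\end{equation}
Then, for $(p,x)$ near $(\bar p,\bar x)$, the sequence (\ref{eq:CQ})
converges in norm to a point $S(p,x)\in\Sigma(p)$. Moreover, setting
$r_k=R(A_px_k-q(p))$ and $d_k=\dist{x_k}{\Sigma(p)}$, the following hold
with constants $M>0$ and $\vartheta\in(0,1)$ independent of $(p,x)$:
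\begin{itemize}
\item[(i)] $\|x_k-z\|$ is nonincreasing for every $z\in\Sigma(p)$,
$\|x_k-S(p,x)\|\le2d_k$, and $\sum_k\|r_k\|^2\le M$;
\item[(ii)] $d_k\le M\vartheta^k$ if $\alpha=1$, and
$d_k\le M(k+1)^{-\alpha/(2-2\alpha)}$ if $\alpha<1$;
\item[(iii)] $\sup_k\|x_k-\bar x\|\to0$ as $(p,x)\to(\bar p,\bar x)$.
\end{itemize}
\end{lemma}

\begin{proof}
By (\ref{in:Herbo}), $\dist{\bar x}{\Sigma(p)}\to0$ as $p\to\bar p$. For
$z\in\Sigma(p)$, inequality (\ref{in:firm}) with $x'=z$ and $q'=q$ gives
$$
  \|x_{k+1}-z\|^2\le\|x_k-z\|^2-\gamma\varepsilon\|r_k\|^2 .
$$
This yields the first and the last assertion in (i). It also yields
$\|x_k-\bar x\|\le\|x-\bar x\|+2\dist{\bar x}{\Sigma(p)}$, whence (iii).
Thus (\ref{in:Herbo}) applies to $x_k$ for $k\ge1$, and
$d_{k+1}^2\le d_k^2-c\,d_k^{2/\alpha}$ with
$c=\gamma\varepsilon\kappa^{-2/\alpha}$. For $\alpha=1$ this is (ii). For
$\alpha<1$ put $\beta=1/\alpha-1$. By convexity of $s\mapsto s^{-\beta}$,
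one has $d_{k+1}^{-2\beta}\ge d_k^{-2\beta}+\beta c$ as long as
$d_{k+1}>0$, and (ii) follows again. Finally, $\|x_j-x_k\|\le2d_k$ for
$j\ge k$. This proves the convergence and the remaining part of (i).
\end{proof}

For smaller stepsizes, two more precise estimates are available.

\begin{lemma}\label{lem:sharp}
Let $A\in\Lin(\X,\Y)$ with $\gamma\|A\|^2\le1$, and let $q\in\Y$.
\begin{itemize}
\item[(i)] For every $x\in\X$, $\tilde q\in\Y$ and $k\in\N$,
$$
  \|T_{A,q}^kx-T_{A,\tilde q}^kx\|\le
  \sqrt\gamma\,\|q-\tilde q\|\bigl(1+\sqrt{k/2}\bigr).
$$
\item[(ii)] Let $Z=C\cap A^{-1}(Q+q)\ne\varnothing$, $x\in C$ and
$0<\tau<\gamma^{-1/2}$. If the inequality
$\tau\dist{y}{Z}\le\dist{Ay}{Q+q}$ holds at $y=x$ and at $y=T_{A,q}x$, then
$$
  \dist{T_{A,q}x}{Z}\le(1-\gamma\tau^2)\dist{x}{Z}.
$$
\end{itemize}
\end{lemma}

\begin{proof}
The iteration is first rewritten as a method of alternating projections.
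Define $J:\X\to\Y\times\X$ by
$Jx=\bigl(Ax,(\gamma^{-1}\Id-A^*A)^{1/2}x\bigr)$, so that $\sqrt\gamma J$ is
an isometry. Put $\widehat C=JC$ and $\widehat Q=(Q+q)\times\X$. Then
$\Pi_{\widehat C}(w)=J\Pi_C(\gamma J^*w)$ and
$\Pi_{\widehat Q}(Jx)=Jx-(R(Ax-q),0)$. Hence
$JT_{A,q}=\Pi_{\widehat C}\Pi_{\widehat Q}J$.

(i) Let $\Omega$ be closed and convex, $D=y'-y$ and
$D^+=\Pi_\Omega(y')-\Pi_\Omega(y)$. As $\ip{D-D^+}{D^+}\ge0$, for every
vector $w$ one has
$$
  \|D-w\|^2-\|D^+-w\|^2\ge\|D-D^+\|^2-2\ip{D-D^+}{w}\ge-\|w\|^2 .
$$
Replacing $q$ with $\tilde q$ translates $\widehat Q$ by
$h=(\tilde q-q,0)$. Let $\Delta$ be the current difference between the two
lifted orbits, the one for $\tilde q$ minus the one for $q$. Apply the last
inequality with $D=\Delta-h$ and $w=-h/2$ when projecting onto
$\widehat Q+h$ and $\widehat Q$. Apply it with $D=\Delta$ and $w=h/2$ when
projecting onto $\widehat C$. In both cases $\|\Delta-h/2\|^2$ increases by
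at most $\|h\|^2/4$. After $k$ iterations
$\|\Delta-h/2\|^2\le(2k+1)\|h\|^2/4$, which implies (i).

(ii) Put $s=\sqrt\gamma\,\tau$,
$\widehat Z=JZ=\widehat C\cap\widehat Q$, $a=Jx$, $b=\Pi_{\widehat Q}(a)$
and $a'=\Pi_{\widehat C}(b)$. Denote by $\varrho$ the distance function from
$\widehat Z$. The hypothesis says that the distance from $\widehat Q$ is at
least $s\varrho$, both at $a$ and at $a'$. By the properties of projections,
\begin{equation}\label{in:twohalf}
  \varrho(b)^2\le\varrho(a)^2-\|a-b\|^2\le(1-s^2)\varrho(a)^2,\qquad
  \varrho(a')^2+\|a'-b\|^2\le\varrho(b)^2 .
\end{equation}
One may assume $\varrho(a')>0$. Write $a'-\Pi_{\widehat Q}(a')=rn$, with
$\|n\|=1$ and $r\ge s\varrho(a')$. The vectors $v=a'-b$ and
$w=a'-\Pi_{\widehat Z}(a')$ satisfy $\ip{n}{v}\ge r$, $\ip{n}{w}\ge r$ and
$\ip{v}{w}\le0$. The Cauchy--Schwarz inequality for $n$ and
$v/\|v\|^2+w/\|w\|^2$ then gives $r^2(\|v\|^{-2}+\|w\|^{-2})\le1$. Since
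$\|w\|=\varrho(a')$, it follows that
$\|v\|^2\ge s^2\varrho(a')^2/(1-s^2)$. By (\ref{in:twohalf}),
$\varrho(a')^2\le(1-s^2)\varrho(b)^2\le(1-s^2)^2\varrho(a)^2$.
\end{proof}


\section{Continuity properties of $S$ under metric perturbations}\label{Sect:3}

In this section and in the next one, when two parameters $p$ and $p'$ are
compared, $t$ denotes $d(p,p')$. The symbols $A,q,x_k,r_k,d_k$ refer to $p$
and their primed versions to $p'$, the starting point being the same.

\subsection{A modulus of continuity}

\begin{theorem}[Modulus of continuity of $S$]\label{thm:order}
Let a family $(\SFP_p)$ satisfy $(a_0)$--$(a_3)$. The following estimates
hold with a constant $M$, for all $p,p'$ near $\bar p$ and all $x$ near
$\bar x$:
\begin{itemize}
\item[(t)] under $(\DRC)$,
$\ \|S(p,x)-S(p',x)\|\le M\,\omega(d(p,p'))$;
\item[(tt)] under the error bound (\ref{in:Herbo}) with $\alpha<1$,
$\ \|S(p,x)-S(p',x)\|\le M\,d(p,p')^\alpha$.
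\end{itemize}
\end{theorem}

\begin{proof}
By Theorem \ref{thm:erbo}, Lemma \ref{lem:conv} applies in both cases. Put
$q_k=q'-(A'-A)x_k'$. Then $r'_k=R(Ax'_k-q_k)$, so that
\begin{equation}\label{in:onestep}
  \|x'_{k+1}-T_{A,q_k}x'_k\|\le\gamma\|A'-A\|\,\|r'_k\|,
\end{equation}
while $\|q_k-q\|=O(t)$ uniformly in $k$. On account of (\ref{in:growth}),
there is a constant $M_1$ such that
$$
  \|x'_{k+1}-x_{k+1}\|\le\bigl(\|x'_k-x_k\|^2+M_1^2t^2\bigr)^{1/2}+M_1t\|r'_k\|.
$$
By induction, $\|x'_k-x_k\|\le M_1t\bigl(\sqrt k+\sum_{j<k}\|r'_j\|\bigr)$.
By the Cauchy--Schwarz inequality and Lemma \ref{lem:conv}(i), one obtains
$$
  \|S(p,x)-S(p',x)\|\le M_2\,t\sqrt k+2d_k+2d'_k,\quad\forall k\in\N .
$$
It remains to use Lemma \ref{lem:conv}(ii), with
$k=\lceil\log t/\log\vartheta\rceil$ for (t) and
$k=\lceil t^{2\alpha-2}\rceil$ for (tt).
\end{proof}

\subsection{An estimate of the exact bound}

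Assertion (t) suggests the following counterpart of the exact Aubin bound.

\begin{definition}
Under $(\DRC)$, the \emph{exact logarithmic bound} $\Lambda$ of $S$ around
$(\bar p,\bar x)$ is the infimum of all $L>0$ for which there is
$\delta\in(0,1/2)$ such that
$$
  \|S(p,x)-S(p',x)\|\le L\,\omega(d(p,p')),\quad
  \forall p,p'\in\cball{\bar p}{\delta},\ \forall x\in\cball{\bar x}{\delta}.
$$
\end{definition}

Clearly $\Lambda=0$ if $S$ is Lipschitz around $(\bar p,\bar x)$. The next
lemma replaces a perturbation of the operator with a translation of $Q$, at
a Lipschitzian cost.

\begin{lemma}\label{lem:freeze}
Let $(\DRC)$ hold and put $\tilde q=q'-(A'-A)S(p',x)$. Then, as
$p,p'\to\bar p$ and $x\to\bar x$,
$$
  \|\tilde q-q\|\le(\ell+o(1))\,t
  \qquad\hbox{and}\qquad
  \sup_k\|x'_k-T_{A,\tilde q}^kx\|=O(t).
$$
\end{lemma}

\begin{proof}
The first estimate follows from Lemma \ref{lem:conv}(iii) and from
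$$
  q-\tilde q=(A'\bar x-q')-(A\bar x-q)+(A'-A)(S(p',x)-\bar x).
$$
With $q_k$ as in (\ref{in:onestep}), one has
$\|q_k-\tilde q\|\le\|A'-A\|\,\|x'_k-S(p',x)\|$ and
$\|r'_k\|\le\|A'\|\,\|x'_k-S(p',x)\|$. Therefore
$$
  \|x'_{k+1}-T_{A,\tilde q}x'_k\|\le
  \gamma(\|A\|+\|A'\|)\,\|A'-A\|\,\|x'_k-S(p',x)\|=O(t\vartheta^k).
$$
As $T_{A,\tilde q}$ is nonexpansive, these errors at most add up.
\end{proof}

\begin{theorem}[Upper estimate of $\Lambda$]\label{thm:upper}
Let a family $(\SFP_p)$ satisfy $(a_0)$--$(a_3)$. Suppose that:
\begin{itemize}
\item[(i)] $\gamma\|A_p\|^2\le1$ for every $p$ near $\bar p$;
\item[(ii)] the condition $(\DRC)$ is satisfied.
\end{itemize}
Then $\Lambda=0$ if $\gamma\bar\tau^2\ge1$, and otherwise
\begin{equation}\label{in:main}
  \Lambda\le\ell\,\sqrt{\frac{\gamma}{2|\log(1-\gamma\bar\tau^2)|}}.
\end{equation}
In both cases $\Lambda\le\ell/(\sqrt2\,\bar\tau)$.
\end{theorem}

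\begin{proof}
Take $0<\tau<\min\{\bar\tau,\gamma^{-1/2}\}$ and put
$\rho=1-\gamma\tau^2$. By Theorem \ref{thm:erbo}, Lemma
\ref{lem:conv}(iii) and Lemma \ref{lem:sharp}(ii), one has
$d_k,d'_k=O(\rho^k)$, uniformly for $p,p'$ near $\bar p$ and $x$ near
$\bar x$. Lemma \ref{lem:sharp}(i) and Lemma \ref{lem:freeze} then give, for
every $k$,
$$
  \|S(p,x)-S(p',x)\|\le\sqrt\gamma\,(\ell+o(1))\,t\bigl(1+\sqrt{k/2}\bigr)
  +O(t)+O(\rho^k).
$$
The choice $k=\lceil\log t/\log\rho\rceil$ shows that
$\Lambda\le\ell\sqrt{\gamma/(2|\log\rho|)}$. Now let $\tau$ increase to
$\min\{\bar\tau,\gamma^{-1/2}\}$. The last assertion comes from
$|\log(1-s)|\ge s$.
\end{proof}

\subsection{A family attaining the bound}

The estimate (\ref{in:main}) combines two worst cases: the slowest
convergence and the fastest propagation of errors. The main result says that
both can occur along one and the same orbit.

\begin{theorem}[Sharpness and failure of calmness]\label{thm:lower}
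Let $\gamma,\tau>0$ with $\gamma\tau^2<1$, and let $e_3=(0,0,1)$. There exist
$A\in\Lin(\R^2,\R^3)$, with $\gamma A^*A=\Id$, and a compact convex set
$Q\subset\R^3$, whose interior meets $A(\R^2)$, such that the family
$$
  C(p)=\R^2,\qquad Q(p)=Q-pe_3,\qquad A_p=A,\qquad p\in\R,
$$
has the following properties at $(\bar p,\bar x)=(0,0)$:
\begin{itemize}
\item[(t)] $\ell=1$, and $(\DRC)$ holds with $\bar\tau=\tau$;
\item[(tt)] there are starting points $x$, arbitrarily close to $\bar x$,
such that $S(0,x)=\bar x$ and
$$
  \liminf_{p\downarrow0}\frac{\|S(p,x)-S(0,x)\|}{p\sqrt{\log(1/p)}}
  \ge\sqrt{\frac{\gamma}{2|\log(1-\gamma\tau^2)|}} .
$$
\end{itemize}
Consequently, equality holds in (\ref{in:main}), and for these starting
points $S(\cdot,x)$ is not calm at $\bar p$.
\end{theorem}

The body will have an edge through each point onto which the nominal orbit
is projected. The $k$-th edge is tilted, with respect to the plane, by an
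angle close to $(2k)^{-1/2}$. The tilt has no effect on the nominal orbit,
but it pushes the perturbed orbit sideways at every step.

\begin{proof}
Put $\rho=1-\gamma\tau^2$ and define $\lambda>0$ by
$\rho=1/(1+\lambda^2)$. Let $E(u,v)=(u,v,0)$. A body $K\subset\R^3$ will be
constructed, and then $A=\gamma^{-1/2}E$ and $Q=\gamma^{-1/2}K$. Within this
proof $t$ stands for $\sqrt\gamma\,p$. Since $E^*e_3=0$, the solution set and
the iteration (\ref{eq:CQ}) become
\begin{equation}\label{eq:AP}
  \Sigma(p)=\{x:\ Ex+te_3\in K\},\qquad x\mapsto E^*\Pi_K(Ex+te_3).
\end{equation}
The positive constants $c_0,\dots,c_3$ below depend only on $\lambda$.

\smallskip
\emph{Step 1: the body.} For $u\in[0,1/3]$ set
$$
  g(u)=\lambda u+\int_0^u\frac{ds}{\log(1/s)} .
$$
Then $g'(0)=\lambda\le g'(u)\le\lambda+1$, and $g''(u)=1/(u\log^2u)$ for
$u>0$. Let $u_1=1/3$ and define $u_{k+1}\in(0,u_k)$ by
$u_k=u_{k+1}+g(u_{k+1})g'(u_{k+1})$. The ratios $u_{k+1}/u_k$ lie between
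$1/(1+(\lambda+1)^2)$ and $\rho$, and they tend to $\rho$. Hence
\begin{equation}\label{eq:uk}
  u_{k+1}\asymp u_k,\qquad \log(1/u_k)\asymp k,\qquad
  \frac{\log(1/u_k)}{k}\to|\log\rho| .
\end{equation}
For $k\ge1$ define
$$
  x_k=(u_k,0),\qquad y_k=(u_{k+1},0,g(u_{k+1})),\qquad
  n_k=(g'(u_{k+1}),0,-1).
$$
By construction $Ex_k-y_k=g(u_{k+1})n_k$ and $E^*y_k=x_{k+1}$. Next, put
$$
  \theta_k=\frac1{\sqrt{2(k+1+\lambda^{-2})}},\qquad
  \xi_k=\Bigl(\frac{\theta_k}{g'(u_{k+1})},\ \chi_k,\ \theta_k\Bigr),
$$
where $\chi_k>0$ is chosen so that $\|\xi_k\|=1$. Notice that
$\ip{n_k}{\xi_k}=0$. Let $K$ be the closed convex hull of the following
generators:
\begin{itemize}
\item the segments $L_k=\{y_k+s\xi_k:\ |s|\le c_0u_kk^{-3/2}\}$, $k\ge1$,
with $c_0\le1$ to be fixed in Step 2;
\item the curve $\Gamma=\{(-\psi(v),v,0):\ |v|\le1/3\}$, where
$\psi(v)=|v|/\log^2|v|$ and $\psi(0)=0$;
\item the two points $z_\pm=(-1,0,\pm\lambda)$.
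\end{itemize}
The set $K$ is compact and contains the origin. The point $(-1/2,0,0)$ lies
in the relative interior of the triangle with vertices $0,z_+,z_-$, and
$\Gamma$ has points on both sides of the plane of this triangle. So that
point, which belongs to $E(\R^2)$, is interior to $K$.

\smallskip
\emph{Step 2: each $L_k$ is an edge.} It is claimed that, if $c_0$ is small
enough, then
\begin{equation}\label{in:margin}
  \ip{n_k}{z-y_k}\le-c_2k^{-2}\|z-y_k\|,\quad
  \forall z\in\Gamma\cup\{z_\pm\}\cup\bigcup_{j\ne k}L_j .
\end{equation}
Let $u,u'\in[0,1/3]$ and $U=\max\{u,u'\}>0$, with $\min\{u,u'\}\le\rho U$.
Then
$$
  g(u)-g(u')-g'(u')(u-u')\ge\int_{\rho U}^U|u-s|\,g''(s)\,ds
  \ge\frac{(1-\rho)^2\,U}{2\log^2(\rho U)} .
$$
Take $u'=u_{k+1}$, and either $u=u_{j+1}$ with $j\ne k$, or $u=0$. With
$i=\min\{j,k\}$, on account of (\ref{eq:uk}) one finds
\begin{equation}\label{in:Bregman}
  \ip{n_k}{y_j-y_k}\le-c_1u_ii^{-2},\qquad
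  \ip{n_k}{-y_k}\le-c_1u_kk^{-2}.
\end{equation}

Let $z\in L_j$. Since $|\ip{n_k}{\xi_j}|=O(j^{-1/2})$ uniformly in $k$, a
small $c_0$ ensures
$\ip{n_k}{z-y_j}\le\frac12c_1u_jj^{-2}\le\frac12c_1u_ii^{-2}$. As
$\|z-y_k\|=O(u_i)$ and $i\le k$, inequality (\ref{in:margin}) follows.

Let $z=(-\psi(v),v,0)$. Then
$\ip{n_k}{z-y_k}\le-\lambda\psi(v)-c_1u_kk^{-2}$ and
$\|z-y_k\|=O(|v|+u_k)$. If $|v|\le u_k$, the second term gives
(\ref{in:margin}). If $|v|>u_k$, the first one does, because
$\psi(v)\ge|v|/\log^2u_k$.

Finally,
$\ip{n_k}{z_\pm-y_k}\le\lambda-g'(u_{k+1})=-1/\log(1/u_{k+1})$, while
$\|z_\pm-y_k\|$ is bounded. This proves the claim.

As a consequence, there is $c_3$ such that
\begin{equation}\label{eq:edge}
  \Pi_K(Ex_k+s\xi_k+w)=y_k+s\xi_k
  \quad\hbox{if}\quad
  |s|\le\frac{c_0u_k}{k^{3/2}},\quad w\perp\xi_k,\quad
  \|w\|\le\frac{c_3u_k}{k^2}.
\end{equation}
Indeed, $y_k+s\xi_k\in L_k$, and the residual $r=g(u_{k+1})n_k+w$ is
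orthogonal to $\xi_k$. So it suffices to check that $\ip{r}{z-y_k}\le0$ for
every generator $z$. On $L_k$ this product vanishes. For the other
generators, by (\ref{in:margin}), it is at most
$(\|w\|-c_2k^{-2}g(u_{k+1}))\|z-y_k\|$, and $g(u_{k+1})\asymp u_k$.

Taking $s=0$ and $w=0$ in (\ref{eq:edge}), one sees that $(x_k)$ is an orbit
of (\ref{eq:AP}) for $p=0$. Thus $S(0,x_j)=0$ for every $j$.

\smallskip
\emph{Step 3: the value of $\bar\tau$.} A normalized residual at $(p,x)$ is
a unit normal to $K$ at $\Pi_K(Ex+te_3)$. As $(p,x)\to(0,0)$, every cluster
point of such residuals is a unit vector $n=(n^1,n^2,n^3)\in\Ncone{0}{K}$.
Since $z_-=-(1,0,\lambda)$ belongs to $K$ and $y_k/u_{k+1}\to(1,0,\lambda)$,
it must be $n^1+\lambda n^3=0$. Hence $(n^3)^2\le\rho$ and
$\|A^*n\|^2\ge(1-\rho)/\gamma=\tau^2$. This shows that $\bar\tau\ge\tau$.
The residual at $(0,x_k)$ is a positive multiple of $n_k$, and
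$n_k\to(\lambda,0,-1)$, so that $\|A^*n_k\|/\|n_k\|\to\tau$. Assertion (t)
follows.

\smallskip
\emph{Step 4: the drift.} Fix $j$ so large that Lemma \ref{lem:conv} applies
to the starting point $x_j$ for all small $p$. Define $Z_j=0\in\R^2$ and, for
$k\ge j$,
$$
  \sigma_k=\ip{EZ_k+e_3}{\xi_k},\qquad Z_{k+1}=\sigma_kE^*\xi_k .
$$
These quantities do not depend on $p$. From $EE^*\xi_k=\xi_k-\theta_ke_3$ one
gets
\begin{equation}\label{eq:Zk}
  EZ_{k+1}+e_3=\sigma_k\xi_k+(1-\sigma_k\theta_k)e_3,\qquad
  \sigma_{k+1}=\sigma_k\ip{\xi_k}{\xi_{k+1}}+(1-\sigma_k\theta_k)\theta_{k+1}.
\end{equation}
As $\xi_k=(0,1,0)+\theta_k(\lambda^{-1},0,1)+o(\theta_k)$, one has
$\|\xi_{k+1}-\xi_k\|=o(k^{-1/2})$, and hence
$\ip{\xi_k}{\xi_{k+1}}=1-o(1/k)$. So
$$
  \sigma_{k+1}=\Bigl(1-\frac{1+o(1)}{2k}\Bigr)\sigma_k+\frac{1+o(1)}{\sqrt{2k}} .
$$
The numbers $\epsilon_k=\sigma_k/\sqrt k-1/\sqrt2$ therefore satisfy
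$\epsilon_{k+1}=\bigl(1-\frac{1+o(1)}k\bigr)\epsilon_k+o(1/k)$. Since
$\sum1/k=\infty$, they tend to zero, that is
\begin{equation}\label{eq:sigma}
  \sigma_k=(1+o(1))\sqrt{k/2}.
\end{equation}
By (\ref{eq:Zk}), the component of $EZ_{k+1}+e_3$ orthogonal to $\xi_{k+1}$
has norm at most
$|\sigma_k|\,\|\xi_k-\xi_{k+1}\|+|1-\sigma_k\theta_k|$, which is bounded. The
component along $\xi_{k+1}$ is $\sigma_{k+1}=O(\sqrt k)$. Thus there is
$c_4>0$, depending on $\lambda$ and $j$, such that (\ref{eq:edge}) applies to
the displacement $t(EZ_k+e_3)$ whenever $k\ge j$ and $0<t\le c_4u_kk^{-2}$.
In that case (\ref{eq:AP}) sends $x_k+tZ_k$ to
$E^*(y_k+t\sigma_k\xi_k)=x_{k+1}+tZ_{k+1}$.

Let $N=N(t)$ be the first $k\ge j$ with $t>c_4u_kk^{-2}$. The orbit starting
from $x_j$, with parameter $p$, passes through the point $x'=x_N+tZ_N$. As
$t\downarrow0$, one has $N\to\infty$ and, by (\ref{eq:uk}),
\begin{equation}\label{eq:N}
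  u_N\asymp tN^2,\qquad N=(1+o(1))\frac{\log(1/t)}{|\log\rho|}.
\end{equation}
By (\ref{eq:sigma}), the coordinates of $x'=(u',v')$ satisfy
$$
  u'=O(tN^2),\qquad v'=t\sigma_{N-1}\chi_{N-1}=(1+o(1))\,t\sqrt{N/2}.
$$

\smallskip
\emph{Step 5: the drift survives in the limit.} Put $V=tN^4$. Then $V\to0$
and $\log(1/V)\asymp N$, so $\psi(V)=O(tN^2)$. The point
$(1-t/\lambda)(-\psi(V),V,0)+(t/\lambda)z_+$ belongs to $K$ and its third
coordinate is $t$. Hence $\Sigma(p)$ contains a point $z=(u'',v'')$ with
$u''=O(tN^2)$ and $v''=(1+o(1))\,tN^4$. Let $v_\infty$ be the second
coordinate of $S(p,x_j)$. The distance from $z$ does not increase along the
orbit, and therefore
$$
  v''-v_\infty\le\|z-S(p,x_j)\|\le\|z-x'\|
  \le v''-v'+\frac{(u''-u')^2}{2(v''-v')}=v''-v'+O(t).
$$
It follows that
$$
  \|S(p,x_j)-S(0,x_j)\|\ge v_\infty\ge(1+o(1))\,t\sqrt{N/2}.
$$
In view of (\ref{eq:N}) and of $t=\sqrt\gamma\,p$, this is the inequality in
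(tt). Since $x_j\to\bar x$, it bounds $\Lambda$ from below, and Theorem
\ref{thm:upper} gives the equality in (\ref{in:main}).
\end{proof}

\begin{remark}
(i) In the above family $A_p$ is constant, and $C(\cdot)$ and $Q(\cdot)$ are
Lipschitz multifunctions with convex graph. So the hypotheses of both
\cite[Theorem 3.4]{Uder26} and \cite[Theorem 4.1]{Uder26} are satisfied.
Neither result extends to the CQ solution with a modulus $o(\omega(t))$.
Letting $\gamma\downarrow0$ shows also that $1/\sqrt2$ is the best constant,
independent of $\gamma$, in the last assertion of Theorem \ref{thm:upper}.

(ii) The iteration (\ref{eq:AP}) is the classical method of alternating
projections between $K$ and the plane $\R^2\times\{t\}$.

(iii) The starting point in (tt) cannot be $\bar x$ itself. Indeed
$\|S(p,\bar x)-\bar x\|\le2\dist{\bar x}{\Sigma(p)}$, so under $(\DRC)$ the
map $S(\cdot,\bar x)$ is always calm at $\bar p$.
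\end{remark}


\section{A special result for systems of linear inequalities}\label{Sect:4}

The body of Theorem \ref{thm:lower} has infinitely many edges. It turns out
that, when the operator is perturbed too, the same order of loss occurs with
polyhedral data. In this section $C=\X=\R^n$, $Q$ is the nonpositive orthant
of $\Y=\R^m$, and $P=\R^l\times\R^m$ carries the Euclidean distance. For
$p=(\pi,b)$, let $q(p)=b$ and let $A_p=A(\pi)$ be a matrix whose rows
$a_i(\pi)$ are Lipschitz near $\bar\pi$. Thus
$$
  \Sigma(\pi,b)=\{x\in\R^n:\ A(\pi)x\le b\},\qquad
  T_{A,b}x=x-\gamma A^*(Ax-b)_+ .
$$
Denote by $I_0$ the set of the indices active at $(\bar p,\bar x)$, and by
$A_I$ the submatrix formed by the rows indexed by $I$. The Slater condition
amounts to the existence of $h\in\R^n$ with $\ip{a_i(\bar\pi)}{h}<0$ for all
$i\in I_0$. It implies $(\DRC)$. Indeed, near $(\bar p,\bar x)$ every
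residual $r$ is nonnegative and supported in $I_0$, so that
$-\ip{A_p^*r}{h}\ge c\|r\|$ with a fixed $c>0$. The constant rank condition
of \cite{Jani84} reads
$$
  \hbox{for every } I\subseteq I_0,\ \hbox{the rank of } A(\pi)_I
  \hbox{ is constant for $\pi$ near $\bar\pi$.}   \leqno(\CR)
$$

For a fixed matrix, the factor $\sqrt k$ of Lemma \ref{lem:sharp}(i) can be
removed, by an induction in the spirit of \cite{AhDuWa84,Mesh96}.

\begin{lemma}\label{lem:bounded}
Let $A$ be an $m\times n$ matrix with $\gamma\|A\|^2\le1$, and let $\sigma>0$
be a lower bound for the nonzero singular values of all the submatrices
$A_I$. There is a constant $M$, depending only on $m$, $\gamma$ and $\sigma$,
such that
$$
  \|T_{A,\tilde b}^kx-T_{A,b}^kx\|\le M\|\tilde b-b\|,\quad
  \forall x\in\R^n,\ \forall b,\tilde b\in\R^m,\ \forall k\in\N .
$$
\end{lemma}

\begin{proof}
Put $\beta=\tilde b-b$ and $D_k=T_{A,\tilde b}^kx-T_{A,b}^kx$. Then
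$D_{k+1}=D_k-\gamma A^*\Theta_k(AD_k-\beta)$, where $\Theta_k$ is a diagonal
matrix with entries in $[0,1]$. So $D_{k+1}$ is a convex combination of the
images of $D_k$ under the affine maps
$$
  F_Iy=H_Iy+\gamma A_I^*\beta_I,\qquad H_I=\Id-\gamma A_I^*A_I,\qquad
  I\subseteq\{1,\dots,m\}.
$$
Call \emph{word} a finite composition of these maps, and \emph{support} of a
word the union of the sets $I$ involved. As $D_0=0$, it suffices to bound the
image of $0$ under every word. Call \emph{block} a word whose support gets
smaller when the last map applied is removed. Let $\Pi_U$ be the orthogonal
projection onto the span of the rows indexed by $U$. If $I\subseteq U$, then
$H_I$ preserves this span, fixes its orthogonal complement pointwise, and
satisfies $\|H_Iy\|^2\le\|y\|^2-\gamma\|A_Iy\|^2$.

Define $\lambda_0=0$ and
$\lambda_s=\bigl(1+(1-\lambda_{s-1}^2)\gamma\sigma^2\bigr)^{-1/2}$. This is
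an increasing sequence in $[0,1)$. It is claimed that the linear part $H$ of
a word with support $U$, of cardinality $s$, satisfies
$\|\Pi_UHy\|\le\lambda_s\|\Pi_Uy\|$. This is trivial for $s=0$. For $s\ge1$
the word begins with a block of support $U$, so one may assume that it is
such a block. Let $F_I$ be its last map and $V$ the support of the preceding
word. Let $y'$ be the image of $y$ under the linear part of the latter, so
that $\gamma\|A_Vy'\|^2\le\|\Pi_Vy'\|^2\le\|\Pi_Vy\|^2$. By induction, and
since $V\cup I=U$,
\begin{align*}
  \|\Pi_Uy\|^2-\|\Pi_UHy\|^2=\|y\|^2-\|Hy\|^2
  &\ge(1-\lambda_{s-1}^2)\|\Pi_Vy\|^2+\gamma\|A_Iy'\|^2\\
  &\ge(1-\lambda_{s-1}^2)\,\gamma\|A_Uy'\|^2\\
  &\ge(1-\lambda_{s-1}^2)\,\gamma\sigma^2\|\Pi_UHy\|^2 ,
\end{align*}
which proves the claim.

Suppose now that the words whose support has fewer than $s$ elements send $0$
into the ball of radius $M_{s-1}\|\beta\|$, where $M_0=0$. A word with
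support $U$, of cardinality $s$, splits into consecutive blocks of support
$U$, followed by a possibly empty word of smaller support. Each block is a
$\lambda_s$-contraction of the range of $\Pi_U$, and it moves $0$ by at most
$(M_{s-1}+\sqrt\gamma)\|\beta\|$. The final word is nonexpansive. So one can
take $M_s=(M_{s-1}+\sqrt\gamma)/(1-\lambda_s)+M_{s-1}$, and $M=M_m$.
\end{proof}

\begin{theorem}[An alternative for linear inequalities]\label{thm:linear}
In the setting of this section, suppose that the Slater condition holds and
that $\gamma\|A(\bar\pi)\|^2<1$. Then:
\begin{itemize}
\item[(t)] $S(\cdot,x)$ is calm at $\bar p$, for every $x$ near $\bar x$;
\item[(tt)] if $(\CR)$ holds, $S$ is Lipschitz around $(\bar p,\bar x)$;
\item[(ttt)] if $(\CR)$ fails and $\ip{a_i(\bar\pi)}{a_j(\bar\pi)}\ge0$ for
all $i,j\in I_0$, there is $c>0$ with the following property. For every
neighbourhood $W$ of $\bar p$ and every sufficiently small $t>0$, there exist
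$p,p'\in W$ with $d(p,p')=t$ and
$$
  \|S(p,\bar x)-S(p',\bar x)\|\ge c\,t\sqrt{\log(1/t)}.
$$
\end{itemize}
\end{theorem}

\begin{proof}
Lemmas \ref{lem:freeze} and \ref{lem:bounded} give
$\|x'_k-x_k\|\le M\|\tilde q-q\|+O(t)$ for all $k$, where $M$ is the constant
associated with $A=A_p$. Taking $p=\bar p$ proves (t). All the orbits
involved stay close to $\bar x$, and $q,\tilde q$ are close to $\bar b$.
Hence the inequalities outside $I_0$ are never violated and can be deleted.
Under $(\CR)$, the nonzero singular values of the matrices $A(\pi)_I$, with
$I\subseteq I_0$, are bounded away from zero near $\bar\pi$. So $M$ can be
taken independent of $p$. As $S(p,\cdot)$ is nonexpansive, (tt) follows.

To prove (ttt), observe that the rank is lower semicontinuous. If $(\CR)$
fails, some set of active rows is therefore linearly dependent at $\bar\pi$
and independent along a sequence $\pi_j\to\bar\pi$. Let $I$ index a minimal
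subset of it that is dependent at $\bar\pi$, and put
$G(\pi)=A(\pi)_IA(\pi)_I^*$. The matrix $G(\bar\pi)$ has nonnegative entries,
and a positive diagonal by the Slater condition. It is irreducible, because a
splitting of the rows into two mutually orthogonal groups would contradict
the minimality of $I$. By the Perron--Frobenius theorem, its largest
eigenvalue is simple and has a positive eigenvector. Consequently there is
$\kappa\in(0,1)$ such that, for $\pi$ near $\bar\pi$, the matrix $G(\pi)$ has
a unit eigenvector $w$, with eigenvalue $\mu$, satisfying
$$
  \min_{i\in I}w_i\ge\kappa,\qquad \kappa\le\gamma\mu\le1-\kappa .
$$

Fix $j$ large and $\epsilon>0$ small. The least eigenvalue of $G(\pi)$ is
continuous in $\pi$, vanishes at $\bar\pi$ and is positive at $\pi_j$. So,
for every small $t$, there is a point $\pi$ of the segment
$[\bar\pi,\pi_j]$ at which it equals $\theta^2=1/\log(1/t)$. Let $f$ be a
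corresponding unit eigenvector. Write $A=A(\pi)$, and define $p=(\pi,b)$ and
$p'=(\pi,b')$ by
$$
  b_I=A_I\bar x-\epsilon w,\qquad b'_I=b_I+tf,\qquad
  b_i=b'_i=\max\bigl\{\bar b_i,\ \ip{a_i(\pi)}{\bar x}+2\epsilon\kappa^{-1/2}\bigr\}
  \quad(i\notin I).
$$
Then $d(p,p')=t$. If $j$ is large and $\epsilon,t$ are small, both parameters
lie in $W$ and in the region where Lemma \ref{lem:conv} applies.

Let $N$ be the largest integer with $\kappa\epsilon(1-\gamma\mu)^N\ge t$.
Since $1-\gamma\mu\ge\kappa$, for small $t$ one has
\begin{equation}\label{in:Nlin}
  N\ge\frac{\log(1/t)}{2|\log\kappa|},\qquad
  \epsilon(1-\gamma\mu)^N\le\kappa^{-2}t .
\end{equation}
For $k\le N$, the orbit starting from $\bar x$ with parameter $p'$ is
\begin{equation}\label{eq:orbit}
  x'_k=\bar x-\epsilon\,\frac{1-(1-\gamma\mu)^k}{\mu}\,A_I^*w
  +t\,\frac{1-(1-\gamma\theta^2)^k}{\theta^2}\,A_I^*f .
\end{equation}
This is seen by induction. At the point (\ref{eq:orbit}),
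$$
  A_Ix'_k-b'_I=\epsilon(1-\gamma\mu)^kw-t(1-\gamma\theta^2)^kf ,
$$
and this vector is nonnegative by the choice of $N$. Moreover
$\|A_I^*w\|=\sqrt\mu$ and $\|A_I^*f\|=\theta$, so for small $t$
$$
  \|A(x'_k-\bar x)\|\le\gamma^{-1/2}\bigl(\epsilon\mu^{-1/2}+t/\theta\bigr)
  \le2\epsilon\kappa^{-1/2}.
$$
Thus the inequalities outside $I$ are satisfied. It follows that
$x'_{k+1}=x'_k-\gamma A_I^*(A_Ix'_k-b'_I)$, which is (\ref{eq:orbit}) for
$k+1$.

For the parameter $p$ the same computation, without the terms containing $f$,
is valid for all $k$. Hence $S(p,\bar x)=\bar x-\epsilon\mu^{-1}A_I^*w$. From
(\ref{in:Nlin}) and (\ref{eq:orbit}) one obtains
$$
  \|x'_N-S(p,\bar x)\|\ge\frac t\theta\bigl(1-(1-\gamma\theta^2)^N\bigr)-O(t)
  \ge\Bigl(1-e^{-\gamma/(2|\log\kappa|)}\Bigr)\omega(t)-O(t).
$$
By (\ref{in:Nlin}) again, $\nu(p',x'_N)=O(t)$. So Theorem \ref{thm:erbo} and
Lemma \ref{lem:conv}(i) yield $\|S(p',\bar x)-x'_N\|=O(t)$. Assertion (ttt)
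follows, with any positive $c<1-e^{-\gamma/(2|\log\kappa|)}$.
\end{proof}

The sign condition in (ttt) holds for every matrix with nonnegative entries.
In general it can be enforced by changing the scalar product of $\R^n$, that
is, by preconditioning the algorithm. This leaves $\Sigma$ unchanged.

\begin{corollary}
In the setting of this section, and under the Slater condition, the following
are equivalent:
\begin{itemize}
\item[(i)] the condition $(\CR)$ holds;
\item[(ii)] $S$ is Lipschitz around $(\bar p,\bar x)$ for every scalar
product on $\R^n$ and every stepsize with $\gamma\|A(\bar\pi)\|^2<1$, the
adjoint and the norm being those of that scalar product.
\end{itemize}
\end{corollary}

\begin{proof}
Since $(\CR)$ does not depend on the scalar product, (i) implies (ii) by
Theorem \ref{thm:linear}(tt). For the converse, let $h$ be as in the Slater
condition, and give $\R^n$ the scalar product with matrix
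$(\Id+s\,hh^\top)^{-1}$, where $s>0$. The Gram matrix of the active rows
becomes $\ip{a_i}{a_j}+s\ip{a_i}{h}\ip{a_j}{h}$, with $a_i=a_i(\bar\pi)$. Its
entries are positive for large $s$. If $(\CR)$ failed, Theorem
\ref{thm:linear}(ttt) would contradict (ii).
\end{proof}

\begin{example}
Consider in $\R^2$ the system
$$
  u+\pi v\le b_1,\qquad u-\pi v\le b_2,
$$
with $\bar\pi=0$, $\bar b=0$, $\bar x=0$ and $0<\gamma<1/2$. The Slater
condition holds, so $\Sigma$ has the Aubin property. The two rows coincide at
$\pi=0$ and are independent otherwise. By Theorems \ref{thm:order} and
\ref{thm:linear}, on every small neighbourhood of $\bar p$ the modulus of
continuity of $S(\cdot,\bar x)$ has exactly the order $t\sqrt{\log(1/t)}$.
\end{example}


\section{Conclusions}

For families in Hilbert spaces with a fixed set $C$, a translated set $Q$ and
Lipschitz data, the dual regularity condition makes the solution set
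Lipschitz-like, with bound at most $\ell/\bar\tau$. For the solution selected
by the CQ algorithm it guarantees the modulus $t\sqrt{\log(1/t)}$, and
nothing better. When $\gamma\|A_p\|^2\le1$, the optimal constant is the one
in (\ref{in:main}). For the linear systems of Section \ref{Sect:4}, what
separates the stability of the set from that of the computed point, over all
scalar products, is precisely the constant rank condition. Two questions are
not settled here: the optimal constant for $1<\gamma\|A_{\bar p}\|^2<2$, and
a characterization of Lipschitz continuity for a prescribed scalar product
when some active rows form an obtuse angle.


\begin{thebibliography}{99}

\bibitem{AhDuWa84} Aharoni, R., Duchet, P., Wajnryb, B.: Successive
projections on hyperplanes. J. Math. Anal. Appl. 103, 134--138 (1984)

\bibitem{BauBor93} Bauschke, H.H., Borwein, J.M.: On the convergence of von
Neumann's alternating projection algorithm for two sets. Set-Valued Anal. 1,
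185--212 (1993)

\bibitem{BoPaVa22} Bolte, J., Pauwels, E., Vaiter, S.: Automatic
differentiation of nonsmooth iterative algorithms. Adv. Neural Inf. Process.
Syst. 35 (2022)

\bibitem{Byrn02} Byrne, C.: Iterative oblique projection onto convex sets and
the split feasibility problem. Inverse Problems 18, 441--453 (2002)

\bibitem{CenElf94} Censor, Y., Elfving, T.: A multiprojection algorithm using
Bregman projections in a product space. Numer. Algorithms 8, 221--239 (1994)

\bibitem{Dani74} Daniel, J.W.: The continuity of metric projections as
functions of the data. J. Approx. Theory 12, 234--239 (1974)

\bibitem{DeBMig19} De Bernardi, C.A., Miglierina, E.: A variational approach
to the alternating projections method. arXiv:1907.13402 (2019)

\bibitem{DeBMig20} De Bernardi, C.A., Miglierina, E.: Regularity and
stability for a convex feasibility problem. arXiv:2007.12486 (2020)

\bibitem{EnHaNe96} Engl, H.W., Hanke, M., Neubauer, A.: Regularization of
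Inverse Problems. Kluwer, Dordrecht (1996)

\bibitem{HuXuYe24} Huong, V.T., Xu, H.-K., Yen, N.D.: Stability analysis of
split equality and split feasibility problems. arXiv:2410.16856 (2024)

\bibitem{Jani84} Janin, R.: Directional derivative of the marginal function
in nonlinear programming. Math. Programming Stud. 21, 110--126 (1984)

\bibitem{Mesh96} Meshulam, R.: On products of projections. Discrete Math.
154, 307--310 (1996)

\bibitem{RalDem95} Ralph, D., Dempe, S.: Directional derivatives of the
solution of a parametric nonlinear program. Math. Programming 70, 159--172
(1995)

\bibitem{Robi82} Robinson, S.M.: Generalized equations and their solutions,
Part II: Applications to nonlinear programming. Math. Programming Stud. 19,
200--221 (1982)

\bibitem{Uder26} Uderzo, A.: On Lipschitzian properties of multifunctions
defined implicitly by ``split'' feasibility problems. arXiv:2603.29703 (2026)

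\bibitem{Uder26b} Uderzo, A.: First-order approximations of multifunctions
defined implicitly by ``split'' feasibility problems with applications to
optimization. arXiv:2608.28319 (2026)

\bibitem{WaHuLiYa17} Wang, J., Hu, Y., Li, C., Yao, J.-C.: Linear convergence
of CQ algorithms and applications in gene regulatory network inference.
Inverse Problems 33, 055017 (2017)

\end{thebibliography}

\end{document}
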